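# Approximating an Investment Optimization Problem with Piecewise Convex or Concave Profits by a Graphical Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer budget $A$ is to be divided in integer amounts among $n$ projects with nonnegative profit functions. We give a deterministic fully polynomial-time approximation scheme (FPTAS) whose running time is governed by the total number $C$ of convex or concave arcs of these functions. If the arcs are given and the functions can be evaluated, it needs $(C/\varepsilon)\,\mathrm{polylog}(nA)$ unit-cost operations and evaluations. For piecewise linear functions with $K$ pieces in total, we have $C\le K$ and obtain the two bounds $O(K)+(C/\varepsilon)\,\mathrm{polylog}(nA)$ and $O((K/\varepsilon)\log(n\log A))$. The bound of Gafarov, Dolgui, Lazarev and Werner for this case is $O(nK\log\log n/\varepsilon)$.

## 1 Introduction

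We are given $n\ge2$ projects and an integer budget $A\ge2$. Throughout, $[u,v]$ denotes an interval of integers. Investing $x\in[0,A]$ in project $j$ yields a rational profit $f_j(x)\ge0$. The problem is

$$\mathrm{OPT}=\max\Big\{\sum_{j=1}^n f_j(x_j):\ \sum_{j=1}^n x_j\le A,\ x_j\in[0,A]\Big\}.\tag{1}$$

The *increments* of a function $f$ on $[u,v]$ are the numbers $f(t)-f(t-1)$, $u<t\le v$. The interval is a *piece* of $f$ if they are all equal. It is an *arc* if they are monotone, that is, if $f$ is convex or concave there. We consider two forms of input.

* **(L)** For each $j$, a partition of $[0,A]$ into $k_j$ pieces is given, with the linear formula for each piece. Put $K=\sum k_j$.
* **(A)** For each $j$, a partition of $[0,A]$ into $c_j$ arcs is given, and $f_j$ can be evaluated. Put $C=\sum c_j$.

The functions may jump between intervals and need not be monotone. Arithmetic operations, comparisons, rounding, bitwise operations, $\lfloor\log_2\cdot\rfloor$ and, in form (A), evaluations have unit cost. The notation $\tilde O$ hides factors polynomial in $\log(nA)$ and, in quoted results, in $\log(1/\varepsilon)$.

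For form (L), Gafarov, Dolgui, Lazarev and Werner [1] gave an exact graphical algorithm of running time $O(KA)$. From it they derived an FPTAS of running time $O(nK\log\log n/\varepsilon)$; see also [2]. A covering variant has an exact $O(KA)$ algorithm [3] and an $O(K^3/\varepsilon)$ scheme [4].

Step functions give the multiple-choice knapsack problem, for which Lawler's scheme [5] takes $O(K\log K+nK/\varepsilon)$ time. Chan [6] combines $n$ monotone step functions in $\tilde O(n/\varepsilon^2)$ time after reading them.

For the 0–1 knapsack problem, the bounds $\tilde O(n^{3/2}/\varepsilon)$ [6] and $\tilde O(n+\varepsilon^{-2})$ [7, 8] are known, and [7] asks about $\tilde O(n/\varepsilon)$. The exponent 2 can be replaced by that of $(\min,+)$-convolution [9], which is below 2 for polynomially bounded entries [10]. These bounds for the 0–1 case remain better than ours when $n$ is large compared with $1/\varepsilon$. A near-linear time approximation algorithm for the related restricted shortest path problem, where all choices are listed explicitly, appears in [11].

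We prove that (1) has a deterministic FPTAS of running time

* $O((K/\varepsilon)\log(n\log A))$ in form (L);
* $\tilde O(C/\varepsilon)$ in form (A);
* $O(K)+\tilde O(C/\varepsilon)$ in form (L), where $C\le K$ is the least possible number of arcs.

The first bound replaces the factor $n\log\log n$ of [1] by $\log n+\log\log A$. This is an improvement unless $A$ is doubly exponential in $n$. In the other two bounds, a whole arc costs about as much as one linear piece. They do not follow from the first by linearizing the input, since already a parabola needs on the order of $\varepsilon^{-1/2}$ pieces for accuracy $\varepsilon$.

The scheme of [1] keeps $O(n/\varepsilon)$ break points because the errors of its $n$ stages add up. We let the permitted error at a point depend on the two slopes meeting there, in such a way that the Bellman recursion preserves the error bound. Avoiding the accumulation of errors goes back to the $O(n/\varepsilon)$ subset sum scheme of Kellerer et al. [12]. Our slope condition is a discrete analogue of a viscosity subsolution [13]. We also use the break point representation and sliding window of [1, 3], and the well-known fact that translates of a convex or concave function cross at most once (see, e.g., [14]).

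Section 2 introduces the recursion and the error bound, and Section 3 gives the algorithm. An example follows in Section 4 and the FPTAS in Section 5.

## 2 Dynamic programming algorithm

We subtract $f_j(0)$ from $f_j$ and assume from now on that $f_j(0)=0$. Negative values may arise and do no harm. Since the subtracted constants are nonnegative, a $(1-\varepsilon)$-approximation for the new instance is also one for the original instance.

For functions on $[0,A]$, put
$$(F\oplus f)(t)=\max_{0\le x\le t}\{F(t-x)+f(x)\}.$$
The best profit from the first $j$ projects with budget $t$ is $G_j(t)$, where
$$G_0=0,\qquad G_j=G_{j-1}\oplus f_j,\qquad G_n(A)=\mathrm{OPT}.$$
For an interval $X$, we write $F\oplus_X f$ if $x$ is restricted to $X\cup\{0\}$.

A *profile* is a nondecreasing function $F$ on $[0,A]$ with $F(0)=0$. If $F$ is a profile, so is $F\oplus_X f_j$. A profile of *size* $m$ is stored by break points $0=t_0<\dots<t_m=A$, between which it is linear. Note that $m\le A$.

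We first classify the slopes. Put
$$R=n\,(2+\lceil\log_2(A+1)\rceil),\qquad \delta=RA.$$
Define integers $\mu_i=i$ for $0\le i<R$, and $\mu_{eR+r}=2^{e-1}(R+r)$ for $e\ge1$, $0\le r<R$. Then
$$0<\mu_{i+1}-\mu_i\le\max\{1,\mu_i/R\}.\tag{2}$$
Let $M=2^D$ be the least power of two with $\mu_M\ge\delta$. We have $M\le2R(1+\lceil\log_2A\rceil)$, and so
$$D=O(\log(n\log A)).$$
The *class* of a number $d\ge0$ is the largest $i\le M$ with $\mu_i\le d$.

For $0\le i\le M$, let $\nu(i)$ be the largest $e\le D$ such that $2^e$ divides $i$. For classes $l$ and $r$, define
$$a(l,r)=\begin{cases}D-\max_{r<i\le l}\nu(i)&\text{if } l>r,\\[2pt] D+1+\max_{l\le i\le r}\nu(i)&\text{if } l\le r.\end{cases}\tag{3}$$
The values lie in $[0,D]$ in the first case and in $[D+1,2D+1]$ in the second. Decreasing $l$ or increasing $r$ shrinks the first range of indices and enlarges the second. Hence **$a$ is nonincreasing in $l$ and nondecreasing in $r$**.

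Classes and values of $a$ can be computed in constant time. For the latter, note that for $1\le x\le y$ the maximum of $\nu$ on $[x,y]$ is the position of the highest bit in which $x-1$ and $y$ differ.

For a nondecreasing function $F$, let $l_F(t)$ and $r_F(t)$ be the classes of $F(t)-F(t-1)$ and $F(t+1)-F(t)$, with $l_F(0)=r_F(A)=M$. We say that $F$ *crosses* $i$ at $t$ if $r_F(t)<i\le l_F(t)$. The *allowance* and the *guaranteed value* of $F$ at $t$ are
$$a_F(t)=a(l_F(t),r_F(t)),\qquad F^\downarrow(t)=\max_{s\le t}\{F(s)-\delta a_F(s)\}.$$
Clearly,
$$F-(2D+1)\delta\le F^\downarrow\le F.\tag{4}$$
Up to small rounding terms, our algorithm keeps each $G_j$ between $F^\downarrow$ and $F$ for some profile $F$.

**Lemma 1** *Let $F,H$ be nondecreasing functions on $[0,A]$.*

*(a) If $H\ge F$ at the neighbors of $t$ and $H(t)=F(t)$, then $a_H(t)\ge a_F(t)$.*

*(b) $(\max\{F,H\})^\downarrow\le\max\{F^\downarrow,H^\downarrow\}$.*

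*(c) $(F\oplus_X f)^\downarrow\le F^\downarrow\oplus_X f$ for every function $f$ and interval $X$.*

**Proof.** In (a) we have $l_H(t)\le l_F(t)$ and $r_H(t)\ge r_F(t)$, so the monotonicity of $a$ applies. For (b), apply (a) at each point to the function attaining the maximum.

For (c), let $\Phi=F\oplus_Xf$. Choose $s\le t$ attaining $\Phi^\downarrow(t)$, and $x$ attaining $\Phi(s)=F(s-x)+f(x)$. If $s>x$, then $\Phi(s-1)\ge F(s-x-1)+f(x)$, and so $l_\Phi(s)\le l_F(s-x)$. For $s=x$ this holds since $l_F(0)=M$. If $s<A$, then $\Phi(s+1)\ge F(s-x+1)+f(x)$, and so $r_\Phi(s)\ge r_F(s-x)$. For $s=A$ this holds since $r_\Phi(A)=M$. Thus $a_\Phi(s)\ge a_F(s-x)$, and
$$\Phi^\downarrow(t)\le F(s-x)-\delta a_F(s-x)+f(x)\le F^\downarrow(t-x)+f(x).\qquad\square$$

## 3 Graphical algorithm

A profile $F'$ is a *substitute* for a profile $F$ if
$$F'\ge F-2A\qquad\text{and}\qquad F'^\downarrow\le F^\downarrow+2A.\tag{5}$$
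A substitute may exceed $F$ by about $\delta$. Only the much smaller term $2A=2\delta/R$ accumulates under repeated substitution.

The algorithm receives an additive tolerance $\Delta>0$. Its Procedures Reduce and Linearize, described below, both return substitutes.

**Graphical algorithm**

1. Multiply all profits and $\Delta$ by a common factor so that $\Delta=(2D+5)\delta$. Put $F_0:=0$.
2. FOR $j:=1$ TO $n$ DO
   * 2.1. For each given piece or arc $X$ of $f_j$, construct $F_{j-1}\oplus_Xf_j$. In form (A), apply Linearize to it. In both forms, then apply Reduce.
   * 2.2. Combine the resulting profiles along a balanced binary tree. At each inner node, take the maximum of two profiles and apply Reduce. The root gives $F_j$.
3. Put $t:=A$. FOR $j:=n$ DOWNTO $1$, choose $x_j\in[0,t]$ maximizing $F_{j-1}^\downarrow(t-x_j)+f_j(x_j)$ and put $t:=t-x_j$.

An interval $[u,v]$ is *low* for $F$ if $F(v)-F(u)<\delta$. All increments on a low interval have class less than $M$. A *run* is an interval on which all increments have the same class.

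**Procedure Round**

1. Given are a profile $H$ and points $0=z_0<\dots<z_N=A$ such that each $[z_{i-1},z_i]$ is a single step or a low run.
2. RETURN the profile whose slope on $[z_{i-1},z_i]$ is $\big\lfloor (H(z_i)-H(z_{i-1}))/(z_i-z_{i-1})\big\rfloor$.

**Lemma 2** *If $H\ge F$ and $H^\downarrow\le F^\downarrow$, then Round applied to $H$ returns a substitute for $F$.*

**Proof.** First replace $H$ by its chord on each run. A low run of class $i$ and length $\ell$ satisfies $\mu_i\ell<\delta$. By (2), its values change by at most
$$\ell(\mu_{i+1}-\mu_i)\le\max\{A,\delta/R\}=A.$$
Rounding all increments down then changes each value by at most $A$. Neither operation changes the class of an increment, because the $\mu_i$ are integers. So the result has the same allowances as $H$ and differs from $H$ by at most $2A$. This gives (5). $\square$

A *$\rho$-lift* of $F$ on a low interval $[u,v]$ is a profile $H\ge F$ that differs from $F$ only at interior points of $[u,v]$ and satisfies
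$$a_H(t)\ge\rho+1\quad\text{whenever }H(t)>F(t).$$

**Procedure Lift**

Given are $F$, a low interval $[u,v]$ with $u<v$, and $\rho\in[0,2D+1]$. Outside $[u,v]$, put $H:=F$.

1. IF $\rho\le D$, put $\lambda:=D-\rho$. Let $E$ be the least concave majorant of $F$ on $[u,v]$. Cut $[u,v]$ at each interior point where $E$ crosses a multiple of $2^\lambda$. On each part, let $H$ be the minimum of the two lines that prolong the first and the last step of $E$ in that part.
2. IF $D<\rho\le2D$, put $\lambda:=\rho-D-1$. Choose consecutive multiples $p<p'$ of $2^{\lambda+1}$ in $[0,M]$ with $\mu_p\le\frac{F(v)-F(u)}{v-u}<\mu_{p'}$. On $[u,v]$, put
$$H(t):=\max\{F(t),\ F(u)+\mu_p(t-u),\ F(v)-\mu_{p'}(v-t)\}.\tag{6}$$
3. IF $\rho=2D+1$, put $H:=F$.

**Lemma 3** *Suppose that $a_F(t)\ge\rho$ for $u<t<v$. Then $H$ is a $\rho$-lift of $F$ and consists of at most seven runs on $[u,v]$. It can be computed in time linear in the number of pieces of $F$ on $[u,v]$.*

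**Proof.** *Case 1: $\rho\le D$.* The function $E$ is nondecreasing and equals $F$ at $u$, at $v$ and at its vertices. By Lemma 1(a), its allowance at each interior vertex is at least $\rho$. Hence $E$ crosses no multiple of $2^{\lambda+1}$ at an interior point.

Since $E$ is concave, the indices crossed at interior points form a subinterval of $[1,M-1]$, and each is crossed once. This subinterval contains at most one multiple of $2^\lambda$. So there are at most two parts, and $E=F$ at their ends.

On each part, concavity gives $H\ge E$, with equality at the ends. The increments of $H$ are the first slope of $E$, then at most one intermediate value, and then the last slope of $E$. Thus $H$ is nondecreasing and has at most three runs on the part. Every index crossed by $H$ inside the part is also crossed there by $E$, and so is not a multiple of $2^\lambda$. By (3), $a_H\ge D-\lambda+1=\rho+1$ inside the part.

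*Case 2: $D<\rho\le2D$.* For later use, this paragraph assumes only that $a_F\ge D+1$ at interior points. Both lines in (6) lie on or below the chord of $F$, so $H=F$ at $u$ and $v$. If $H$ meets the line of slope $\mu_i$, $i\in\{p,p'\}$, at an interior point $t$, then Lemma 1(a) gives
$$a_H(t)\ge a(i,i)\ge D+2+\lambda=\rho+1.$$
At all other interior points, $H=F$ and $a_H\ge a_F$. Hence $H$ is a $\rho$-lift, and its classes are nondecreasing along $[u,v]$. Its first increment is at least $\mu_p$ and its last is at most $\mu_{p'}$. Therefore all its classes lie in $[p,p']$.

Under the full hypothesis, $a_H\ge\rho$ at every interior point. Each interval $[l_H(t),r_H(t)]$ then contains one of the three multiples of $2^\lambda$ in $[p,p']$. As the classes are nondecreasing, a fixed index lies in at most two such intervals with $l_H(t)<r_H(t)$. The class thus changes at most six times.

*Case 3: $\rho=2D+1$.* Class $M$ does not occur, so (3) forces $l_F(t)=0$ at all interior points. There are at most two runs.

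Finally, the concave majorant of sorted points takes linear time, and the remaining operations are scans. $\square$

**Procedure Reduce**

1. Given is a profile $F$. Put $q(t):=\lfloor F(t)/\delta\rfloor$ and $B(t):=\max_{s\le t}\{q(s)-a_F(s)\}$.
2. Partition $[0,A]$ into *blocks*, the maximal intervals on which both $q$ and $B$ are constant.
3. On each block with at least two points, apply Lift with $\rho=q-B$. Let $H$ be the resulting profile.
4. Apply Round to $H$, using the runs from Lemma 3 and the single steps between blocks.

**Lemma 4** *For a profile $F$ of size $m$, Reduce returns a substitute of size $O(F(A)/\delta+D)$ in $O(m+F(A)/\delta+D)$ time.*

**Proof.** The functions $q$ and $B$ are nondecreasing and take values in $[-2D-1,q(A)]$. So there are $O(F(A)/\delta+D)$ blocks. Each block is low, and $0\le q(t)-B(t)\le a_F(t)$ for all $t$. Thus Lemma 3 applies and gives the size bound.

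We claim that $H(t)-\delta a_H(t)\le F^\downarrow(t)$ for every $t$. If $H(t)=F(t)$, this follows from Lemma 1(a). Otherwise $t$ lies inside a block $[u,v]$, and $H(t)\le F(v)<(q(t)+1)\delta$. Therefore
$$H(t)-\delta a_H(t)<(q(t)+1)\delta-(\rho+1)\delta=\delta B(t)\le F^\downarrow(t).$$
Hence $H^\downarrow\le F^\downarrow$, and Lemma 2 shows that the result is a substitute.

The allowance is constant in the interior of a piece. So a block can begin only at a break point, immediately after one, or where $q$ changes. One scan finds all blocks within the stated time, and Lemma 3 bounds the remaining work. $\square$

Next we construct the functions of Step 2.1. The first part of the following lemma is the sliding window method of [1, 3].

**Lemma 5** *Let $F$ be a profile of size $m$, let $f=f_j$ and $X=[\alpha,\beta]$, and put $\Phi=F\oplus_Xf$.*

*(a) If $X$ is a piece, then $\Phi$ has size $O(m)$ and can be computed in $O(m)$ time.*

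*(b) If $X$ is an arc, then in $\tilde O(m)$ time we can partition $[0,A]$ into $\tilde O(m)$ intervals, on each of which $\Phi$ is a known line or a known translate of a part of $f|_X$.*

**Proof.** If $f$ is convex on $X$, then $s\mapsto F(s)+f(t-s)$ is convex on each piece of $F$ within the window $[t-\beta,t-\alpha]$. Therefore $\Phi(t)$ is the largest of those among
$$F(t),\qquad F(t-\alpha)+f(\alpha),\qquad F(t-\beta)+f(\beta)\tag{7}$$
and $h_i(t)=F(t_i)+f(t-t_i)$, $t-t_i\in X$, that are defined.

(a) Here the $h_i$ are parallel segments, which enter and leave in the order of their indices. A double-ended queue maintains the highest one: a new segment removes all lower segments from the rear, and expired segments leave at the front. This takes $O(m)$ time in total. Merging with (7) takes $O(m)$ time as well.

(b) In the convex case, the difference of any two $h_i$ is monotone on their common domain. In the concave case, we define instead
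$$h_i(t)=\max\{F(s)+f(t-s):\ s\in[t_{i-1},t_i],\ t-s\in X\}.$$
Now $\Phi$ is the maximum of $F$ and the $h_i$. The increments of $h_i$ are those of $f|_X$ and of the $i$-th piece of $F$, merged in nonincreasing order. Thus $h_i$ consists of a translated initial part of $f|_X$, a line, and the translated remainder. One binary search finds this description.

Let $d(x)=f(x)-f(x-1)$ for $\alpha<x\le\beta$, with $d=+\infty$ to the left and $d=-\infty$ to the right. The merged order gives
$$d(t-t_{i-1})\le h_i(t)-h_i(t-1)\le d(t-t_i).$$
For $i<k$ we have $d(t-t_i)\le d(t-t_{k-1})$. So $h_k-h_i$ is again monotone on the common domain.

In both cases, list the indices attaining the upper envelope of the $h_i$ from left to right, breaking ties by index and omitting immediate repetitions. Two functions change order at most once on their common domain, and their domains are intervals. Hence the list has no alternating subsequence $i,k,i,k,i$. Such a list on $O(m)$ symbols has length $O(m\log(2m))$, by the standard bound for Davenport–Schinzel sequences of order three [15].

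The same bound holds for every subfamily. We can therefore compute the envelope by divide and conquer: overlay the envelopes of the two halves and perform one binary search on each resulting interval. This takes $\tilde O(m)$ time.

It remains to take the maximum with the functions (7). A line changes order with a convex or concave function at most twice. Binary searches locate the extremum of their difference and then these changes. $\square$

The function in Lemma 5(b) has few arcs but may have very many linear pieces. The next procedure removes most of them without listing them.

**Procedure Linearize**

1. Given is a profile $\Phi$ with a partition into arcs. Refine it so that $\lfloor\Phi/\delta\rfloor$ is constant on each arc. Treat each resulting arc $[u,v]$ by Step 2 or Step 3, taking allowances in the current function.
2. IF the arc is concave, let $w$ be its first interior point where the class drops, or $v$ if there is none. WHILE $w<v$ DO
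   * let $\rho$ be the allowance at $w$;
   * let $w'$ be the next interior point with allowance less than $\rho$, or $v$ if there is none;
   * apply Lift with $\rho$ on $[w,w']$ and put $w:=w'$.
3. ELSE let $w$ be the first interior point whose left class is positive, or $v$ if there is none. WHILE $w<v$ DO
   * let $\rho$ be the allowance at $w$, and apply Lift with $\rho$ on $[w,v]$;
   * let $w'$ be the next interior point whose allowance is now less than $\rho$, or $v$ if there is none, and put $w:=w'$.
4. Apply Round, using the runs within the arcs and the single steps between them.

**Lemma 6** *Suppose that $\Phi$ is given with $N$ arcs and can be evaluated in $\tilde O(1)$ time. Then Linearize returns a substitute for $\Phi$. Its size and the running time are $\tilde O(N+\Phi(A)/\delta)$.*

**Proof.** Step 1 produces $O(N+\Phi(A)/\delta)$ low arcs by binary search.

In Step 2 we have $\rho\le D$, and Lemma 3 applies on $[w,w']$ with $E=\Phi$. The classes are monotone, so $w'$ and the possible cut point are found by binary search. The lift preserves the last increment of $[w,w']$, and hence the allowance at $w'$. Thus $\rho$ decreases strictly from one iteration to the next. There are $O(D)$ iterations, each leaving at most seven runs.

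In Step 3, the part before the first $w$ has at most two runs. At this point both classes lie in $[1,M-1]$, so $D+1\le\rho\le2D$. Formula (6) preserves convexity on $[w,v]$, so the interior allowances stay at least $D+1$. By the first paragraph of Case 2 in Lemma 3, each iteration makes a $\rho$-lift whose classes lie in $[p,p']$.

By the choice of $w'$, the counting argument of that case applies to $[w,w']$, which therefore has at most seven runs. The allowance is constant inside a run, so $w'$ is found by locating a constant number of run ends by binary search. Again $\rho$ decreases strictly, and there are $O(D)$ iterations. On the arc, the current function is the maximum of $\Phi$ and $O(D)$ segments, so it can be evaluated in $\tilde O(1)$ time.

Each arc thus takes $\tilde O(1)$ time and yields $O(D)$ runs.

Every modification replaces the current function $F$ by a $\rho$-lift $H$ on a low interval beginning at $w$, where $\rho=a_F(w)$. At a raised point $t$,
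$$H(t)-\delta a_H(t)<F(w)+\delta-(\rho+1)\delta=F(w)-\delta a_F(w)\le F^\downarrow(t).$$
At all other points Lemma 1(a) applies. So no modification increases the guaranteed value, and Lemma 2 completes the proof. $\square$

**Theorem 1** *For every $\Delta>0$, the graphical algorithm finds a feasible solution of profit at least $\mathrm{OPT}-\Delta$. Its running time is*
$$O\big(K\log(n\log A)\,(1+\mathrm{OPT}/\Delta)\big)\ \text{ in form (L)},\qquad \tilde O\big(C\,(1+\mathrm{OPT}/\Delta)\big)\ \text{ in form (A)}.$$

**Proof.** We work in the units of Step 1. A project has at most $A+1$ pieces or arcs. Hence each path from Step 2.1 to the root in Step 2.2 involves at most $2+\lceil\log_2(A+1)\rceil=R/n$ substitutions. By (5) and Lemma 1(b), (c),
$$F_j\ge F_{j-1}\oplus f_j-\frac{2\delta}{n},\qquad F_j^\downarrow\le F_{j-1}^\downarrow\oplus f_j+\frac{2\delta}{n}.\tag{8}$$
The second inequality also holds with any intermediate profile of stage $j$ in place of $F_j$. By induction,
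$$F_j\ge G_j-2j\delta/n,\qquad F_j^\downarrow\le G_j+2j\delta/n.$$

Step 3 returns a feasible solution. Apply the second inequality of (8) at the successive values of $t$ in that step, and use $F_0^\downarrow\le0$ and (4). This gives
$$\sum_jf_j(x_j)\ge F_n^\downarrow(A)-2\delta\ge F_n(A)-(2D+3)\delta\ge\mathrm{OPT}-(2D+5)\delta=\mathrm{OPT}-\Delta.$$

Every profile $F$ that occurs satisfies $F^\downarrow\le\mathrm{OPT}+2\delta$. By (4), $F(A)\le\mathrm{OPT}+(2D+3)\delta$. Lemma 4 then shows that every output of Reduce has size $O(m)$, where
$$m=D\,(1+\mathrm{OPT}/\Delta).$$
By Lemmas 4–6, stage $j$ takes $O(k_jm)$ time in form (L) and $\tilde O(c_jm)$ time in form (A).

For Step 3, the function $F_{j-1}-\delta a_{F_{j-1}}$ has $O(m)$ pieces, and so does its running maximum $F_{j-1}^\downarrow$. The range of $x_j$ thus splits into $O(m+k_j)$ intervals on which the objective is linear, or $O(m+c_j)$ intervals on which it is convex or concave. On each of them, the maximum is at an end or is found by binary search. Summing over $j$ gives the stated bounds. $\square$

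Round always returns integer values and slopes. Hence denominators do not grow from stage to stage, and all numbers have polynomial length.

## 4 Example

We illustrate Procedure Lift with the simplified parameters $D=4$, $\mu_i=i$ and $\delta=16$. Positions and values are measured from the left end of a block.

**Table 1:** A lift with $\rho=3$

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $F$ | 0 | 3 | 3 | 6 | 6 | 8 | 8 | 9 |
| $a_F$ | | 3 | 9 | 3 | 9 | 3 | 9 | |
| $H$ | 0 | 3 | 4.5 | 6 | 7.5 | 8 | 8.5 | 9 |
| $a_H$ | | 3 | 5 | 5 | 4 | 9 | 9 | |

In Table 1, $\lambda=1$. The concave majorant has slopes $3,\frac32,1,\frac12$ and crosses the even index 2 at $t=1$, where the block is cut. On $[1,7]$, the lines of slopes $\frac32$ and $\frac12$ meet at $t=4$. Seven pieces become three, and the raised points $t=2,4,6$ all have allowance at least 4.

**Table 2:** A lift with $\rho=5$

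| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $F$ | 0 | 1 | 2 | 4 | 7 | 10 | 15 |
| $a_F$ | | 5 | 6 | 6 | 5 | 7 | |
| $H$ | 0 | 2 | 4 | 6 | 8 | 11 | 15 |
| $a_H$ | | 6 | 6 | 6 | 6 | 7 | |

In Table 2, $\lambda=0$ and the chord has slope $\frac52$. So $p=2$, $p'=4$ and $H(t)=\max\{F(t),2t,4t-9\}$. Every raised point has allowance at least 6. In both tables the function rises, while its guaranteed value does not.

## 5 An FPTAS based on the graphical algorithm

It remains to choose $\Delta$ of order $\varepsilon\,\mathrm{OPT}$. Put $P=\max_{j,x}f_j(x)$. This number is found from the ends of the pieces or arcs, with one binary search on each concave arc. We have $P\le\mathrm{OPT}\le nP$. If $P=0$, investing nothing is optimal, so we assume $P>0$.

**Theorem 2** *For $0<\varepsilon<1$, a feasible solution of (1) with profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

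*(a) $O((K/\varepsilon)\log(n\log A))$ in form (L);*

*(b) $\tilde O(C/\varepsilon)$ in form (A);*

*(c) $O(K)+\tilde O(C/\varepsilon)$ in form (L), where $C\le K$ is the least total number of arcs into which the profit functions can be partitioned.*

**Proof.** (a) We use the classical greedy bound. Compute the least concave majorants of all $f_j$, and merge their edges of positive slope in order of decreasing slope. This takes $O(K\log n)$ time. Accept edges until the next one exceeds the remaining budget or none is left.

Each project then sits at a vertex of its majorant, where the majorant equals $f_j$. So we have a feasible solution, of profit $V$, say. Adding a fraction of the next edge, if there is one, solves the continuous problem for the majorants and gains at most $P$. Thus $LB=\max\{V,P\}$ satisfies $LB\le\mathrm{OPT}\le2LB$. Apply Theorem 1 with $\Delta=\varepsilon LB$.

(b) Run the graphical algorithm with $\Delta=nP,\ nP/2,\ nP/4,\dots$ until it returns a profit $V\ge\Delta/\varepsilon$. Then
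$$V\ge\mathrm{OPT}-\Delta\ge\mathrm{OPT}-\varepsilon V\ge(1-\varepsilon)\mathrm{OPT}.$$
The test succeeds as soon as $\Delta\le\varepsilon\,\mathrm{OPT}/2$, because then $V\ge\mathrm{OPT}/2\ge\Delta/\varepsilon$. So the last tolerance exceeds $\varepsilon\,\mathrm{OPT}/4$. The sum of $1+\mathrm{OPT}/\Delta$ over all executions is therefore $O(\log n+1/\varepsilon)$, and Theorem 1 gives the bound.

(c) Every subinterval of an arc is an arc. Hence repeatedly removing the longest initial arc gives a smallest partition. The increments of $f_j$ form $O(k_j)$ constant stretches, so this takes $O(k_j)$ time. An evaluation of $f_j$ takes $O(\log A)$ time by binary search. Now apply (b). $\square$

## 6 Concluding Remarks

The algorithm keeps $O(\varepsilon^{-1}\log(n\log A))$ break points per Bellman function and processes a whole convex or concave arc in time nearly linear in this number. For example, $n$ projects with a bounded number of given arcs each can be handled in $\tilde O(n/\varepsilon)$ time. This covers S-shaped returns, and start-up thresholds followed by diminishing returns.

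If all profits are integers, Theorem 1 with $\Delta=1/2$ gives an optimal solution. In form (L), after the partition from Theorem 2(c), this takes $O(K)+\tilde O(C(1+\mathrm{OPT}))$ time. We have not improved the worst-case bound $O(KA)$ for exact solutions with arbitrary profits.

Unlike the bound of [1], our bounds depend mildly on $A$. We leave open whether the factor $\log(n\log A)$ in Theorem 2(a) can be removed.
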